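# A Short Proof That Edit Distance Embeds into $\ell_1$ with Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Rabani proved that edit distance on $\{0,1\}^d$ embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log d\log\log d})}$. We give a short, self-contained proof, valid for every finite alphabet. A string is mapped to the distribution of a random subsequence, obtained by repeatedly trimming the ends and cutting into blocks. For binary strings we also derive a randomized polynomial-time version, which meets the distortion bound on each fixed pair with high probability.

## 1 Introduction

A map $\varphi$ from a metric space $(X,\rho)$ into $\ell_1$ has *distortion* at most $D$ if, after rescaling, $\rho(x,y)\le\|\varphi(x)-\varphi(y)\|_1\le D\rho(x,y)$ for all $x,y$. Such a map makes the algorithms for $\ell_1$, such as sketching and nearest neighbor search, available for $X$.

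The *edit distance* $\mathrm{ed}(x,y)$ is the least number of insertions, deletions and substitutions of letters that turn $x$ into $y$. Ostrovsky and Rabani [9] embedded $(\{0,1\}^d,\mathrm{ed})$ into $\ell_1$ with distortion $2^{O(\sqrt{\log d\log\log d})}$. Khot and Naor [5] proved a lower bound of $(\log d)^{1/2-o(1)}$, which Krauthgamer and Rabani [6] raised to $\Omega(\log d)$. A recent preprint of OpenAI [7] shows that the upper bound is optimal up to the constant in the exponent. This paper gives a simpler proof of that upper bound.

The proof in [9] builds each embedding from embeddings of shorter strings. It cuts a string into blocks, lists the shifts of every block at every scale, and embeds the shifts recursively. It then needs a second embedding, for multisets of vectors, and two lemmas that turn an optimal alignment into matchings between the lists. The preprint [7] uses this theorem as a black box. Its companion [8] gives a complete proof along the same lines. According to the summary in its introduction, that proof lists overlapping windows, partitions their recursively computed images by cuts, and records histograms.

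Our embedding has no such intermediate stage. We define one random process that deletes letters, and the coordinates of $\varphi(x)$ are the probabilities of its outcomes on input $x$. No embedding of shorter strings, embedding of multisets, hashing or cut decomposition is used, and no alignment is followed through the recursion. The analysis consists of two short inductions. A union bound shows that distant strings usually have no output in common. A coupling shows that strings one move apart have nearly the same output distribution.

Several ingredients come from earlier work. Blocks, shifts, and the tradeoff between the number of blocks and the depth are from [9]. Bounding the expansion through moves, and a variant based on total variation, both appear in [8]. Our random choice of scales is a discrete form of the *precision sampling* of Andoni, Krauthgamer and Onak [1]. They applied it on a tree of blocks to estimate edit distance, and Bringmann et al. [3] share such a tree between separately preprocessed strings. Our contribution is the observation that random trimming at these random scales is already an embedding.

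Sections 2 and 3 contain the whole proof. Section 4, which the proof does not need, gives an efficient implementation by means of min-wise hashing [4].

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. Logarithms are to base 2, except for $\ln$. We write $[0,r]=\{0,1,\dots,r\}$, and $x_I$ for the substring of $x$ on an interval $I$ of positions. Editing each part separately gives the following fact.

**Fact 1.** $\mathrm{ed}(x^1\cdots x^b,\;y^1\cdots y^b)\le\sum_{i=1}^b \mathrm{ed}(x^i,y^i)$.

Two strings form a *shift* if they are $\alpha w$ and $w\beta$, in some order, for letters $\alpha,\beta$ and a possibly empty string $w$. Two strings $x,y$ of the same length are *neighbors* if they are equal, or if they agree outside an interval $J$ and $x_J,y_J$ form a shift. Thus a deletion followed by an insertion turns a string into a neighbor.

**Fact 2.** If $x,y$ are neighbors, then so are $x_I,y_I$ for every interval $I$. In any family of disjoint intervals, all but at most two give pairs $x_I,y_I$ that are equal or form a shift.

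*Proof.* Assume $x\ne y$. The restriction of a shift to a nonempty interval is a shift, so $I\cap J$ witnesses the first claim. An interval that contains neither endpoint of $J$ is disjoint from $J$ or contained in it, which gives the second. □

**Fact 3.** Any $x,y\in\Sigma^d$ are joined by a path of at most $\mathrm{ed}(x,y)$ steps between neighbors.

*Proof.* The letters untouched by an optimal edit sequence form a common subsequence that misses $m\le\mathrm{ed}(x,y)$ letters of each string. If $m>0$, delete a missed letter of $x$ and insert a missed letter of $y$ at its place in the subsequence. This step decreases $m$ by one. □

For random variables with finite range, the *total variation distance* is
$$\mathrm{TV}(X,Y)=\tfrac12\sum_z\big|\Pr[X=z]-\Pr[Y=z]\big|.$$
We use its standard properties. It equals 1 when the supports are disjoint. It is jointly convex in the two distributions, and subadditive over independent coordinates. It does not increase when the same randomized operation is applied to both variables.

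## 3 The Embedding

**Theorem 4** (Ostrovsky and Rabani [9]). There is an absolute constant $c$ such that, for every finite alphabet $\Sigma$ and every $d\ge4$, the space $(\Sigma^d,\mathrm{ed})$ embeds into $\ell_1$ with distortion at most $2^{c\sqrt{\log d\log\log d}}$.

For $d\le3$, Hamming distance will do: it is within a factor $d$ of edit distance, and equal to it when $d\le2$.

Informally, the process deletes $r$ letters from a string, divided at random between the two ends. This hides a shift, except with probability $1/(r+1)$, and it reduces edit distance by at most $2r$. The process then cuts the remainder into $b$ blocks and recurses, giving each block its own random, smaller value of $r$. For distant strings, some block is likely to receive a value well below its own edit distance, so the difference survives down to a single letter. For neighbors, all but two blocks are at worst shifts, so $b$ enters the distortion only once, rather than once per level.

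We now give the construction. Put
$$h=\left\lceil\sqrt{\frac{\log d}{\log\log d}}\right\rceil,\qquad b=\lceil d^{1/h}\rceil,\qquad \lambda=\left\lceil3\ln\!\big(2(2d^2)^h\big)\right\rceil,\qquad H=\sum_{j=1}^d\frac1j .$$

A *plan* is a complete $b$-ary tree with labels in $[0,d-1]$. We define a distribution $\mathcal P(k,r)$ on plans of height $k$ with root label $r$. For $k=0$ there is only the root. For $k\ge1$, draw $u_1,\dots,u_b$ independently and uniformly from $[0,r]$, put $r_i=\lfloor u_i/\lambda\rfloor$, and attach independent subtrees $R_i\sim\mathcal P(k-1,r_i)$ to the root.

We need two properties of the labels. For every real $a\ge0$,
$$\Pr[r_i\ge a]\le\Pr[u_i\ge\lambda a]\le\max\Big\{0,\,1-\frac{\lambda a}{r+1}\Big\}\le e^{-\lambda a/(r+1)}.\tag{1}$$
Also, $r_i$ takes each value in $[0,d-1]$ with probability at most $\lambda/(r+1)$, so
$$\mathrm E\Big[\frac1{r_i+1}\Big]\le\frac{\lambda H}{r+1}.\tag{2}$$

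A fixed plan $R$ of height $k$ with root label $r$ turns a string $x$ of length at most $b^k$ into a random subsequence $R(x)$, as follows.

1. Choose $t\in[0,r]$ uniformly. Let $x^t$ be $x$ without its first $t$ and last $r-t$ letters. (It is empty if $|x|\le r$.)
2. If $k=0$, output $x^t$. Otherwise cut $x^t$ into consecutive blocks $x^{t,1},\dots,x^{t,b}$, whose lengths are as equal as possible, longest first. Output the concatenation $R_1(x^{t,1})\cdots R_b(x^{t,b})$, with independent random choices in the $b$ calls.

Notice that the lengths of all the blocks and outputs depend only on $R$ and $|x|$.

The embedding has a coordinate for each $r\in[0,d-1]$, each plan $R$ of height $h$ with root label $r$, and each string $z$ of length at most $d$. For $x\in\Sigma^d$ (recall that $d\le b^h$), set
$$\varphi(x)_{r,R,z}=\Pr_{\mathcal P(h,r)}[R]\cdot\Pr[R(x)=z].$$
Writing $D_{k,r}(x,y)=\mathrm E_{R\sim\mathcal P(k,r)}\,\mathrm{TV}(R(x),R(y))$, we have
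$$\|\varphi(x)-\varphi(y)\|_1=2\sum_{r=0}^{d-1}D_{h,r}(x,y).\tag{3}$$

In the next two lemmas, $k\ge0$, $r\in[0,d-1]$, and $x,y$ have the same length, which is at most $b^k$. We say that $R$ *separates* $x$ and $y$ if $R(x)$ and $R(y)$ have disjoint supports.

**Lemma 5.** If $\mathrm{ed}(x,y)>3r$, then $R\sim\mathcal P(k,r)$ fails to separate $x$ and $y$ with probability at most $q_k=(2d^2)^k e^{-\lambda/3}$.

*Proof.* We use induction on $k$. Step 1 deletes at most $r$ letters, so for all $t,t'\in[0,r]$,
$$\mathrm{ed}(x^t,y^{t'})\ge\mathrm{ed}(x,y)-2r\ge r+1.$$
In particular $x^t\ne y^{t'}$, which settles the case $k=0$.

Let $k\ge1$. Fix $t,t'$ and put $a_i=\mathrm{ed}(x^{t,i},y^{t',i})$. By Fact 1, $\sum_i a_i\ge r+1$. By (1) and independence,
$$\Pr[\,3r_i\ge a_i\text{ for all }i\,]\le\prod_{i=1}^b e^{-\lambda a_i/(3(r+1))}\le e^{-\lambda/3}.$$

Condition on labels $r_1,\dots,r_b$ outside this event, and take the first $i$ with $a_i>3r_i$. By induction, $R_i$ separates $x^{t,i}$ and $y^{t',i}$, except with probability $q_{k-1}$. When it does, every output for $x$ with choice $t$ differs from every output for $y$ with choice $t'$, because their $i$-th pieces occupy the same positions and are different.

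There are at most $d^2$ pairs $(t,t')$. By the union bound, $R$ fails with probability at most $d^2(e^{-\lambda/3}+q_{k-1})\le q_k$. □

**Lemma 6.** If $x$ and $y$ are neighbors, then $D_{k,r}(x,y)\le L_k/(r+1)$, where $L_k=b(3\lambda H)^k$.

*Proof.* First consider a shift, $x=\alpha w$ and $y=w\beta$. Then $x^{t+1}=y^t$ for $0\le t<r$, so the results of Step 1 are within total variation distance $1/(r+1)$. Step 2 cannot increase this distance. Hence, for every $k$ and $r$,
$$D_{k,r}(x,y)\le\frac1{r+1}\qquad\text{if $x,y$ are equal or form a shift.}\tag{4}$$
This settles the case $k=0$, where the strings have at most one letter.

For $k\ge1$, use the same $t$ for both strings. Convexity and subadditivity of $\mathrm{TV}$, averaged over the plan, give
$$D_{k,r}(x,y)\le\frac1{r+1}\sum_{t=0}^r\ \sum_{i=1}^b\mathrm E\big[D_{k-1,r_i}(x^{t,i},y^{t,i})\big],\tag{5}$$
where the expectation is over $r_i$.

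Fix $t$. By Fact 2, all $b$ pairs of blocks are neighbors, and (4) applies to all but at most two of them. We apply the induction hypothesis to those two. By (2), the inner sum is at most
$$(b+2L_{k-1})\cdot\frac{\lambda H}{r+1}\le\frac{3\lambda H\,L_{k-1}}{r+1}=\frac{L_k}{r+1}.\qquad\square$$

**Proof of Theorem 4.** Let $x,y\in\Sigma^d$. Our choice of $\lambda$ gives $q_h\le1/2$. By Lemma 5, $D_{h,r}(x,y)\ge1/2$ whenever $3r<\mathrm{ed}(x,y)$, and at least $\mathrm{ed}(x,y)/3$ values of $r\in[0,d-1]$ satisfy this condition.

By Lemma 6 and (3), the images of two neighbors are at distance at most $2HL_h$. Fact 3 and the triangle inequality extend this bound to all pairs. Together,
$$\tfrac13\,\mathrm{ed}(x,y)\le\|\varphi(x)-\varphi(y)\|_1\le 2Hb(3\lambda H)^h\,\mathrm{ed}(x,y).$$
Since $H=O(\log d)$ and $\lambda=O(\log^2d)$, the logarithm of the distortion is at most
$$\frac{\log d}{h}+O(h\log\log d)=O\big(\sqrt{\log d\log\log d}\big).\qquad\square$$

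The theorem extends to all strings of length at most $d$, at the cost of a factor 2. Pad each string to length $d$ with a new letter. This does not decrease edit distance, since the new letter can be erased throughout an edit sequence. It adds at most $\big||x|-|y|\big|\le\mathrm{ed}(x,y)$.

## 4 Implementation

The map $\varphi$ has too many coordinates to write down. To get an efficient version, we replace the choice of $t$ by min-wise hashing [4], a standard form of correlated sampling (see [2]). The result is the guarantee of [9, Theorem 10], from which that paper derives its applications. We allow the algorithm to draw uniform integers from a given range.

**Theorem 7.** Let $d\ge4$, $0<\varepsilon\le1/2$ and $N=\lceil144\,d\ln(2/\varepsilon)\rceil$. There is a random map $f:\{0,1\}^d\to\{0,1\}^N$ that can be sampled and evaluated in time polynomial in $d$ and $\log(1/\varepsilon)$, such that for each fixed pair $x,y$, with probability at least $1-\varepsilon$,
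$$\tfrac1{24}\,\mathrm{ed}(x,y)\le\tfrac dN\,\|f(x)-f(y)\|_1\le2^{O(\sqrt{\log d\log\log d})}\,\mathrm{ed}(x,y).$$

*Proof.* Given a plan $R$, we select a string $g(x)$ in the support of $R(x)$. Each node receives, independently, a $d$-wise independent uniform *priority* function on pairs $(z,j)$, where $z$ is a binary string of length at most $d$ and $1\le j\le d$. We use a random polynomial of degree less than $d$ over a binary field of size $Q=2^{O(d)}$, large enough to encode these pairs. We identify the field with $\{1,\dots,Q\}$.

At a node with label $r$, compute the result of Step 2 for every $t\in[0,r]$, using the children's selections in the recursive calls. Call these results the *candidates*, and put
$$A(x)=\{(z,j):\ z\text{ occurs at least }j\text{ times among the candidates}\}.$$
Thus $|A(x)|=r+1$. Select the pair $(z,j)\in A(x)$ of highest priority, breaking ties lexicographically, and return $z$. The plan has $O(2^hd)$ nodes, and every recursive call is on a substring of the input. So dynamic programming computes $g(x)$ in polynomial time.

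Fix the randomness below a node. A given element of $A(x)$ is selected with probability at most
$$\frac1Q\sum_{s=1}^Q\Big(\frac sQ\Big)^r\le\frac1{r+1}+\frac1Q\le\frac2{r+1}.$$
If the selections for $x$ and $y$ differ, one of them lies outside $A(x)\cap A(y)$. This has probability at most $4|A(x)\setminus A(y)|/(r+1)$.

For a shift, $|A(x)\setminus A(y)|\le1$. In general, it is at most the number of $t$ whose candidates for $x$ and $y$ differ. Hence (4) and (5) hold with $\Pr[g(x)\ne g(y)]$ in place of $D$, and with their right sides multiplied by 4. The induction of Lemma 6 now gives the bound $L'_k/(r+1)$ for neighbors, where $L'_k=4b(12\lambda H)^k$. Lemma 5 applies unchanged, because $g(x)$ lies in the support of $R(x)$.

Choose $r\in[0,d-1]$ uniformly and $R\sim\mathcal P(h,r)$. As in the proof of Theorem 4, the probability $p=\Pr[g(x)\ne g(y)]$ satisfies
$$\frac{\mathrm{ed}(x,y)}{6d}\le p\le\frac{HL'_h\,\mathrm{ed}(x,y)}{d}.$$
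The strings $g(x)$ and $g(y)$ have the same length, so their inner products modulo 2 with a uniformly random vector differ with probability $p/2$. Let $f$ consist of $N$ independent copies of this bit.

For $x\ne y$, the distance $\|f(x)-f(y)\|_1$ is binomial with mean $\mu=Np/2\ge N/(12d)$. By the Chernoff bound, it lies between $\mu/2$ and $3\mu/2$, except with probability $2e^{-\mu/12}\le\varepsilon$. Finally, $HL'_h=2^{O(\sqrt{\log d\log\log d})}$ as before. □
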